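# Extracting independent samples from high-dimensional correlated samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated samples are often whitened with an estimated covariance matrix and then passed to a method designed for independent data. We ask when one transformation can make *every* such method valid. We observe a single $p\times n$ matrix-variate normal matrix with covariance $\Sigma\otimes\Psi$, normalized by $\det\Psi=1$. The covariance $\Sigma$ of the variables has bounded operator norm and trace of order $p$, and is otherwise arbitrary. The covariance $\Psi$ of the samples belongs to a known list of at most $e^K$ matrices, where $K\to\infty$. We construct a randomized whitening whose output is within $O(K/\min(n,p)+e^{-K})$ in total variation of $n$ independent $N(0,\Sigma)$ vectors. When $p\ge cn$, recovering all $n$ samples is possible for every such list if and only if $K=o(n)$. When $K\le n^2$ and $K\log^2n=o(p)$, recovering $m\ge2$ independent samples of $q\ge2$ prescribed variables is possible for every such list if and only if $mqK=o(n^2p)$. The upper bounds extend to parametric and nonparametric models for $\Psi$. For linear filters, the procedure is least squares followed by a Gaussian perturbation and a random rotation.

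## 1. Introduction

Most of the theory of high-dimensional covariance matrices starts from independent observations. In applications the observations may be consecutive scans, related individuals, or arrays processed together. A standard model for such data arranges the $n$ samples as the columns of a $p\times n$ matrix
$$X=\Sigma^{1/2}Z\Psi^{1/2},\tag{1}$$
where $Z$ has i.i.d. $N(0,1)$ entries. The matrix $\Sigma$ describes the variables and is the object of interest. The matrix $\Psi$ describes the dependence among samples and is a nuisance. The two factors are identified only up to a scalar, which we fix by $\det\Psi=1$. This choice does not affect correlations, partial correlations or eigenvectors.

Efron (2009) showed how the two kinds of correlation interfere with each other, and Hoff (2016) established limitations of invariant tests for them. Chen and Liu (2018) gave a rate-optimal test of sample independence and then considered what to do after a rejection. They replaced the sample covariance by a sandwich matrix $n^{-1}X\hat\Gamma X'$, with $\hat\Gamma$ an estimator of $\Psi^{-1}$. Assuming that $\Psi^{-1}$ is sparse and $p$ is polynomial in $n$, they proved that the resulting tests of correlations control the false discovery rate (FDR). In related work, Allen and Tibshirani (2012) used sphering for large-scale tests of means, and Zhou (2014) estimated both factors under sparsity. For Toeplitz $\Psi$, Vinogradova, Couillet and Hachem (2015) and Tian and Yao (2020) justified whitening through operator norm bounds.

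These results concern a particular procedure or a particular norm. A user who wants a different test, a graphical model or the fluctuations of an eigenvalue needs a new proof. We therefore study the general question raised by the sandwich estimator:

> *How many independent $N(0,\Sigma)$ samples can be produced from $X$, up to a vanishing error in total variation, when neither $\Sigma$ nor $\Psi$ is known?*

A total variation bound transfers every statement about level, power, coverage, FDR or bounded risk at once. The best attainable error is a deficiency in the sense of Le Cam (1986). The same criterion is used in sample amplification (Axelrod et al., 2024), where the input is already independent.

There are two obstacles. The first is that estimation error is too large to ignore. Let $E=\Psi^{1/2}\hat\Gamma\Psi^{1/2}-I$. With $K$ free parameters one expects $p\|E\|_F^2\asymp K$, and a fixed error of this size leaves the whitened data at Kullback–Leibler divergence of order $K$ from an independent sample. A random rotation of the samples can hide a *fixed* error. This effect underlies known lower bounds for sphericity tests (Cai and Ma, 2013; Onatski, Moreira and Hallin, 2013).

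The second obstacle is that $E$ is computed from the data that it whitens. Accuracy alone cannot overcome this. For example, an arbitrarily small change in $\hat\Gamma$ can make $\operatorname{tr}(X\hat\Gamma X')$ rational, which puts the sandwich matrix at distance one from the Wishart law. We draw $\hat\Gamma$ from a tempered posterior that ignores the correlation among variables, and prove that rotation hides the resulting data-dependent error.

Suppose that $\|\Sigma\|$ is bounded, that $\operatorname{tr}\Sigma\asymp p$, and that $\Psi$ has complexity $K\to\infty$, for instance that it lies in a known list of $e^K$ matrices. Our results are as follows.

1. If $K=o(n\wedge p)$, all $n$ samples are recovered and the randomized sandwich matrix is asymptotically Wishart in total variation (Theorem 2.1). No sparsity of $\Sigma$, eigenvalue condition on $\Psi$, or upper bound on $p$ is required.
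2. If $K\log^2n=o(p)$, then $m$ samples of any $q$ prescribed variables are recovered whenever $mqK=o(n^2p)$ (Theorem 2.2). With all variables kept, the condition is $m=o(n^2/K)$.
3. No procedure improves either threshold in the worst case over lists. This holds for $p\ge cn$ in the first case, and for $K\le n^2$ and $m,q\ge2$ in the second (Theorem 2.3).
4. If $\Psi$ is well conditioned, $\Psi^{-1}$ has at most $s\le\sqrt n$ nonzero entries per row, and $p\gg n^3$ is polynomial in $n$, then the number of recoverable samples is $n/s$ up to logarithmic factors (Theorem 3.3).

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\preceq$ for the positive semidefinite order. The total variation distance is $\mathrm{TV}$, and a random matrix in its argument stands for its law. The law of $m$ independent $N(0,\Sigma)$ columns is $N(0,\Sigma)^{\otimes m}$. The set of positive definite $n\times n$ matrices of determinant one is $\mathcal U$. We take $n\ge2$. The constants $C,c>0$ may change between occurrences and depend only on the constants in the stated assumptions.

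Section 2 gives the procedure and the main theorems. Section 3 applies them to particular models, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. De-correlation in total variation

### 2.1. Construction of the de-correlated sample

Choose a measure $\pi$ on $\mathcal U$, representing candidates for $\Psi^{-1}$, a number $\beta>0$, and an output size $m\le n$.

> **Step 1.** Draw $\hat\Gamma$ from the probability distribution proportional to
> $$\exp\{-\tfrac\beta2\operatorname{tr}(X\Gamma X')\}\,\pi(d\Gamma).\tag{2}$$
> **Step 2.** Independently draw a uniformly distributed $n\times m$ matrix $Q$ with $Q'Q=I_m$.
>
> **Step 3.** Return $Y=X\hat\Gamma^{1/2}Q$.

No estimate of $\Sigma$ is used. If $m=n$, then $YY'=X\hat\Gamma X'$, so Step 2 can be omitted for methods that use only the sample covariance. Regenerating a Gaussian sample from an exact Wishart matrix by rotation is classical; see Brennan and Bresler (2019) and Dharamshi et al. (2025) for recent uses.

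For $\Gamma\in\mathcal U$ put $E(\Gamma)=\Psi^{1/2}\Gamma\Psi^{1/2}-I$. We use two conditions.

**(C1)** For a known constant $c_0\ge2$, we have $\|\Sigma\|\le c_0$ and $\operatorname{tr}\Sigma\ge p/c_0$. We set $\beta=1/(2c_0)$.

**(C2)** The measure $\pi$ is a probability measure, and $\pi\{\Gamma:p\|E(\Gamma)\|_F^2\le K\}\ge e^{-K}$.

Condition (C1) allows singular $\Sigma$. Condition (C2) holds if $\Psi$ lies in a list of at most $e^K$ matrices and $\pi$ is uniform on their inverses. It also covers infinite models and small misspecification. The procedure does not use $K$, so the bounds below hold with the best value of $K$ for the true $\Psi$.

**Remark (unknown mean).** If the columns have a common unknown mean, replace $X$ by $XH$, where $H$ is an $n\times(n-1)$ matrix of orthonormal contrasts. Replace $\Psi$ and each $\Gamma^{-1}$ by $H'\Psi H$ and $H'\Gamma^{-1}H$, rescaled to determinant one. Before rescaling, this compresses $\Gamma^{1/2}\Psi\Gamma^{1/2}-I$ to a subspace, which cannot increase its Frobenius norm. Rescaling centers the log-eigenvalues, and so
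$$\|M/(\det M)^{1/n}-I\|_F\le C\|M-I\|_F\tag{3}$$
for symmetric $n\times n$ matrices with $\|M-I\|_F\le1/4$. Thus (C2) persists with $CK$ in place of $K$ when $K\le p/16$. Theorems 2.1 and 2.2 then apply with $n-1$ samples.

### 2.2. Distance to an independent sample

**Theorem 2.1.** *Assume (C1) and (C2), and let $m=n$. Then*
$$\mathrm{TV}\big(Y,\,N(0,\Sigma)^{\otimes n}\big)\le \frac{CK}{n\wedge p}+2e^{-K}.$$
*The same bound holds for the distance from $X\hat\Gamma X'$ to the Wishart law $W_p(n,\Sigma)$.*

An observer who knows $\Psi$ has exactly $n$ independent samples, the columns of $X\Psi^{-1/2}$. Hence, for $K\to\infty$ with $K=o(n\wedge p)$, not knowing $\Psi$ has asymptotically no cost in any decision problem about $\Sigma$ with bounded loss.

For larger $K$, one can keep fewer samples or fewer variables.

**Theorem 2.2.** *Assume (C1) and (C2). For all $m\le n$, $q\le p$ and every deterministic $q\times p$ matrix $A$,*
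$$\mathrm{TV}\big(AY,\,N(0,A\Sigma A')^{\otimes m}\big)\le C\Big(\frac{mqK}{n^2p}+\frac{K\log^2n}{p}\Big)^{1/3}+2e^{-K}.$$

All $p$ variables enter Step 1, and the same output $Y$ serves for each $A$.

### 2.3. Optimality

Let $\Sigma_{[q]}$ be the leading $q\times q$ block of $\Sigma$. For $\mathcal C\subset\mathcal U$ define
$$\mathcal D_{m,q}(\mathcal C)=\inf_{\mathcal M}\ \sup_{\Sigma,\ \Psi\in\mathcal C}\mathrm{TV}\big(\mathcal M(X),\,N(0,\Sigma_{[q]})^{\otimes m}\big).$$
Here $\mathcal M$ ranges over all randomized maps, and $\Sigma$ ranges over the matrices satisfying (C1). Let $\mathcal D_{m,q}[K]$ be the supremum of $\mathcal D_{m,q}(\mathcal C)$ over all lists with at most $e^K$ members.

**Theorem 2.3.** *Let $n\to\infty$ and $K\to\infty$ with $K\le n^2$.*

*(i) If $p\ge cn$, then $\mathcal D_{n,p}[K]\to0$ if and only if $K=o(n)$.*

*(ii) If $K\log^2n=o(p)$, $2\le m\le n$ and $2\le q\le p$, then $\mathcal D_{m,q}[K]\to0$ if and only if $mqK=o(n^2p)$.*

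The lower bound applies to nonlinear maps and places no limit on computation. When $q=p$, the threshold does not involve $p$. Additional variables improve the estimate of $\Psi$, but they make the remaining error easier to detect at the same rate.

## 3. Applications

### 3.1. Linear filters

Let $\mathcal L$ be a known $k$-dimensional linear space of strictly upper triangular $n\times n$ matrices, and suppose that
$$\Psi^{-1}=(I+T_0)(I+T_0)'\quad\text{for some }T_0\in\mathcal L.\tag{4}$$
This includes autoregressions of order $k$ started from zero, with no stability assumption. Take for $\pi$ the image of Lebesgue measure on $\mathcal L$. Step 1 then draws $\hat T$ with density proportional to $\exp\{-\frac\beta2\|X(I+T)\|_F^2\}$, a Gaussian distribution centered at the least squares estimator. The output has the law of $X(I+\hat T)Q$.

**Theorem 3.1.** *Assume (C1) and (4), and let $k+\log n\le cp$ for a sufficiently small $c$. With $m=n$,*
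$$\mathrm{TV}\big(Y,\,N(0,\Sigma)^{\otimes n}\big)\le C\,\frac{k+\log n}{n\wedge p}.$$

The bound contains no factor $\log p$, so $p$ may be arbitrarily large.

### 3.2. Multiple testing of correlations and other procedures

**Corollary 3.2.** *Assume (C1), $n\to\infty$ and $p\ge cn$. Suppose that a scalar multiple of $\Psi$ has eigenvalues in $[1/c_0,c_0]$ and belongs to a known class of one of the following types, where $k\ge1$:*

*(a) a family $\{\Psi_\theta:\theta\in[0,1]^k\}$ with $\|\Psi_\theta-\Psi_{\theta'}\|_F\le n^{C}\|\theta-\theta'\|_\infty$, where $k\log(np)=o(n)$;*

*(b) correlation matrices with at most $k$ nonzero off-diagonal entries in unknown positions, where $k\log(np)=o(n)$;*

*(c) Toeplitz matrices with spectral density in a fixed Hölder ball of order $\alpha$, where $p=o(n^{2\alpha})$.*

*Then there is a measure $\pi$, not depending on the true parameters, for which the output with $m=n$ satisfies $\mathrm{TV}(Y,N(0,\Sigma)^{\otimes n})\to0$ uniformly.*

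Consider the Benjamini–Hochberg procedure for the hypotheses $\Sigma_{ij}=0$, applied to $n^{-1}X\hat\Gamma X'$. Under Corollary 3.2, its FDR, its average power and the law of its entire rejection set differ by $o(1)$ from those obtained with known $\Psi$. Any FDR theorem for independent Gaussian samples, such as those of Cai and Liu (2016), applies to $Y$ under its own conditions on $\Sigma$. The same holds for limit laws of extreme eigenvalues, tests of covariance structure, and confidence intervals in graphical models.

### 3.3. Sparse precision matrices

The FDR theorem of Chen and Liu (2018) allows many unknown entries in every row of $\Psi^{-1}$. Such classes can have $K\gg n$, so their theorem is not contained in Corollary 3.2. We now show that such classes need not admit a universal de-correlation.

Let $\mathcal G(s)$ consist of the $\Psi\in\mathcal U$ that have eigenvalues in $[1/c_0,c_0]$ and at most $s$ nonzero entries in each row of $\Psi^{-1}$.

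**Theorem 3.3.** *Let $n\to\infty$, $n^3=o(p)$ and $p\le n^C$. Let $1\le s\le\sqrt n$, $2\le m\le n$ and $2\le q\le p$ be integers.*

*(i) If $mq=o\big(np/(s\log n)\big)$, then $\mathcal D_{m,q}(\mathcal G(s))\to0$.*

*(ii) If $mq\ge c\,np\log^2n/s$ for some fixed $c>0$, then $\liminf\mathcal D_{m,q}(\mathcal G(s))>0$.*

In this regime, all $n$ samples can be kept for any $o(p/(s\log n))$ prescribed variables. When $s\ge\log^2n$, no method can keep them for all variables.

## 4. Discussion

The effect of sample dependence is often summarized by its strength, through $\|\Psi\|_F^2/n$. The number of independent samples that can be recovered is governed instead by the complexity of the model for $\Psi$. By Theorem 3.1, an autoregression with a unit root can be removed at asymptotically no cost. The matrices in our lower bounds are all close to the identity.

Several questions remain open.

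- Our upper bounds concern the randomized estimator (2). We do not know the threshold for ordinary plug-in estimators.
- Sampling from (2) is easy for linear filters but may be expensive for other models.
- Theorem 2.3 is a worst-case statement, and special classes can be easier. We do not claim that the exponent $1/3$ or the logarithms in Theorem 2.2 are optimal.
- The proofs use Gaussianity, and (C1) excludes strong factors in $\Sigma$.

# Appendix

## A. Proof of the results in Section 2

We use three standard facts.

**(F1)** For a standard Gaussian vector $z$, $|z'Mz-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).

**(F2)** For $\nu\ge N$, the singular values of a $\nu\times N$ standard Gaussian matrix lie within $\sqrt N+x$ of $\sqrt\nu$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If $Y$ has a smooth positive density $h$ relative to the standard Gaussian law $\gamma$, then $\mathrm{TV}(Y,\gamma)\le\frac12(\mathbb E\|\nabla\log h(Y)\|_F^2)^{1/2}$. This combines Pinsker's inequality with the logarithmic Sobolev inequality of Gross (1975).

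Also, $0\le x-\log(1+x)\le x^2$ for $x\ge-1/2$. Hence, for symmetric $E$,
$$\det(I+E)=1,\quad \|E\|_F\le\tfrac12\quad\Longrightarrow\quad0\le\operatorname{tr}E\le\|E\|_F^2.\tag{5}$$

The following three lemmas are proved in Section B. The first is the main step.

**Lemma A.1.** *Let $P$ ($q\times p$) and $Q$ ($n\times m$) be deterministic with $PP'=I_q$ and $Q'Q=I_m$, and put $d=q+n$. Let $\Lambda$ be a symmetric $p\times p$ matrix with $\|\Lambda\|\le1$. Let $0<r\le1/64$ and $0<b\le a$, and let $\varpi$ be a probability measure on the symmetric matrices $E$ that satisfy*
$$\|E\|_F\le r,\quad\|Q'EQ\|_F\le a,\quad|\operatorname{tr}(Q'EQ)|\le b,\quad\|EQ\|_F^2\le b\wedge\frac mn.\tag{6}$$
*Given $Z$, draw $E_0$ with probability proportional to $\exp\{-\frac12\operatorname{tr}(\Lambda ZEZ')\}\varpi(dE)$. Let $O$ be an independent Haar orthogonal $m\times m$ matrix. Then*
$$\mathrm{TV}\big(PZ(I+E_0)^{1/2}QO,\ \gamma\big)\le C\Big(\frac{da^2}m+b\sqrt{\frac dm}+dr^2\,2^{-1/(32r)}\Big).$$
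*The last term can be omitted if $m=n$ and $q=p$.*

**Lemma A.2.** *Under (C1) and (C2), if $r^2=144c_0^2K/p\le1$, then $\mathbb P(\|E(\hat\Gamma)\|_F>r)\le2e^{-K}$.*

**Lemma A.3.** *Let $m,q\ge2$, $\nu\ge q$ and $\Omega\sim W_q(\nu,I)/\nu$. Let $\sigma_0,\sigma_1$ be random variables in $[1/2,2]$, with $\sigma_1$ independent of $\Omega$. Then the two mixture laws satisfy*
$$\mathrm{TV}\big(\mathbb E\,N(0,\sigma_0I_q)^{\otimes m},\ \mathbb E\,N(0,\sigma_1\Omega)^{\otimes m}\big)\ge c\,(1\wedge mq/\nu)^2.$$

### A.1. Proof of Theorems 2.1 and 2.2

Put $\hat E=E(\hat\Gamma)$ and $\Lambda=\beta\Sigma$. The law of $\hat E$ given $Z$ has the form in Lemma A.1, with the image of $\pi$ in place of $\varpi$. By polar decomposition, $\Psi^{1/2}\hat\Gamma^{1/2}=(I+\hat E)^{1/2}R$ with $R$ orthogonal. Invariance of the law of $Q$ gives
$$Y\overset d=\Sigma^{1/2}Z(I+\hat E)^{1/2}QO,$$
where $(Z,\hat E)$, $Q$ and $O$ are independent. We can factor $A\Sigma^{1/2}=A_1P$ with $PP'=I_q$, and multiplication by $A_1$ cannot increase total variation.

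Condition on $Q$, and restrict the image of $\pi$ to the set (6). Restriction changes the law of the output by at most the conditional probability that $\hat E$ violates (6). If the restricted measure is zero, that probability is one. Otherwise Lemma A.1 applies to its normalization.

**The case $m=n$, $q=p$.** Take $a=r$ and $b=r^2$. By (5), the condition $\|\hat E\|_F\le r$ implies all of (6). Thus
$$\mathrm{TV}\big(Y,N(0,\Sigma)^{\otimes n}\big)\le C(1+p/n)r^2+\mathbb P(\|\hat E\|_F>r).\tag{7}$$
For $r>1/64$ this is trivial after enlarging $C$. It also holds for infinite $\pi$ whenever (2) is almost surely normalizable, because the restricted measure is then finite. Taking $r$ from Lemma A.2 proves Theorem 2.1.

**The general case.** With the same $r$, put $\zeta=r^2(mq/n^2+\log^2n)$. We may assume that $\zeta$ is below a small absolute constant. Set $t=\zeta^{-1/6}$ and $a=b=tmr/n$.

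Fix $E$ with $\|E\|_F\le r$ and $\det(I+E)=1$. For a uniform orthonormal pair $u,v$ in $\mathbb R^n$, (5) gives
$$\mathbb E(u'Eu)^2=\frac{2\|E\|_F^2+(\operatorname{tr}E)^2}{n(n+2)}\le\frac{3r^2}{n^2},\qquad\mathbb E(u'Ev)^2\le\frac{r^2}{n(n-1)}.$$
So $\mathbb E\|Q'EQ\|_F^2$ and $\mathbb E(\operatorname{tr}Q'EQ)^2$ are at most $3m^2r^2/n^2$. Also $\mathbb E\|EQ\|_F^2\le mr^2/n$. By Markov's inequality, (6) fails with probability at most
$$6/t^2+r/t+r^2\le C\zeta^{1/3}.$$

Next, $mdr^2/n^2\le3\zeta$. The first two terms in Lemma A.1 are therefore at most $3\zeta^{2/3}$ and $\sqrt3\,\zeta^{1/3}$. Since $r\log n\le\sqrt\zeta$ is small, we have $2^{-1/(32r)}\le n^{-2}$, so the third term is at most $3\zeta$. The total distance is at most $C\zeta^{1/3}+\mathbb P(\|\hat E\|_F>r)$. Lemma A.2 completes the proof of Theorem 2.2. ∎

### A.2. Proof of Theorem 2.3

Sufficiency follows from Theorems 2.1 and 2.2 with uniform $\pi$.

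For necessity, pass to a subsequence on which the stated $o(\cdot)$ condition fails by a fixed constant. In (i), decrease $K$ to a small multiple of $n$, which can only decrease $\mathcal D_{n,p}[K]$. In both parts we may then assume
$$K\to\infty,\qquad K\le n^2\wedge(p/4),\qquad mqK\ge cn^2p.$$

Let $\nu=\lceil100pn^2/K\rceil$. Let $G_1$ ($p\times\nu$) and $G_2$ ($\nu\times n$) be independent standard Gaussian matrices, and put
$$X^*=G_1G_2/\sqrt\nu,\qquad\Sigma^*=G_1G_1'/\nu,\qquad\Psi^*=G_2'G_2/\nu.\tag{8}$$
Given $G_1$, the matrix $X^*$ follows (1) with parameters $(\Sigma^*,I)$. Given $G_2$, it follows (1) with the unnormalized parameters $(I,\Psi^*)$.

By (F2), with probability tending to one, $\|\Sigma^*-I\|\le5\sqrt{p/\nu}\le1/2$ and $\|\Psi^*-I\|\le5\sqrt{n/\nu}$. The first inequality implies (C1). The second implies
$$p\|\Psi^*-I\|_F^2\le K/2.\tag{9}$$

We replace the law of $\Psi^*$ by a finite list, using soft covering (Wyner, 1975). Draw $\Psi_1,\dots,\Psi_N$ independently from that law conditioned on (9), where $N=\lfloor e^K\rfloor-1$. Let $\ell_i$ be the density of model $(I,\Psi_i)$ relative to $\gamma$. Since $\|\Psi_i-I\|_F^2\le1/8$,
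$$\int\ell_i^2\,d\gamma=\det\{I-(\Psi_i-I)^2\}^{-p/2}\le e^{K/2}.$$
Therefore
$$\mathbb E\int\Big|\frac1N\sum_i\ell_i-\mathbb E\ell_1\Big|\,d\gamma\le(e^{K/2}/N)^{1/2}\to0.$$
Fix a realization whose uniform mixture is within $o(1)$ of the law of $X^*$.

Put $\sigma_i=(\det\Psi_i)^{1/n}\in[1/2,2]$ and $\mathcal C=\{I,\Psi_1/\sigma_1,\dots,\Psi_N/\sigma_N\}$. Consider two priors: the uniform prior on the pairs $(\sigma_iI,\Psi_i/\sigma_i)$, and the law of $(\Sigma^*,I)$. Up to probability $o(1)$, both are supported on admissible parameters. They give data distributions within $o(1)$ of each other.

If a map has worst-case error $e$ on $\mathcal C$, the corresponding mixtures of target laws are thus within $2e+o(1)$. By Lemma A.3 their distance is bounded away from zero, because $mq/\nu\ge c$. ∎

## B. Proof of technical lemmas

### B.1. Proof of Lemma A.1

We may assume that $da^2/m$ is below a small absolute constant. Within this proof write
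$$W=Z(I+E_0)^{1/2},\qquad V=PWQ,\qquad Y=VO.$$
We bound the score of $Y$ and apply (F3). The argument uses independent replicas of a posterior draw, as in spin glass theory. It also uses the Schwinger–Dyson identity for Haar measure (see Collins, Guionnet and Maurel-Segala, 2009), which we derive in the form needed.

**Step 1: replicas.** Given $Z$, let $E_0,E_1,\dots$ be independent draws from the stated law, with $O$ independent of all these variables. Write $\xi_j=(E_0,\dots,E_j)$ and
$$H(E)=(I+E_0)^{-1/2}E(I+E_0)^{-1/2},\qquad H_i=H(E_i).$$
We have $(I+E_0)^{-1/2}Q=Q+U$ with $\|U\|_F\le\|E_0Q\|_F\le\sqrt b$. Hence $Q'H_iQ-Q'E_iQ$ has nuclear norm at most $2b+rb$, and
$$\|H_i\|_F\le2r,\quad\|Q'H_iQ\|_F\le4a,\quad|\operatorname{tr}Q'H_iQ|\le4b,\quad\|H_iQ\|_F^2\le4b.\tag{10}$$

By a change of variables, the density of $(W,\xi_j)$ relative to $\gamma\otimes\varpi^{j+1}$ is
$$f_j=\frac{\exp\{\frac12\operatorname{tr}(WH_0W')-\frac12\sum_{i=0}^j\operatorname{tr}(\Lambda WH_iW')\}}{\det(I+E_0)^{p/2}\big[\int\exp\{-\frac12\operatorname{tr}(\Lambda WH(E)W')\}\varpi(dE)\big]^{j+1}}.$$
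Define a self-adjoint operator on $\mathbb R^{p\times n}$, depending only on $\xi_{j+1}$, by
$$\mathsf D_jW=WH_0+\Lambda W\sum_{i=0}^j(H_{j+1}-H_i).$$
Differentiation gives
$$\nabla_W\log f_j=\mathbb E[\mathsf D_jW\mid W,\xi_j].\tag{11}$$

We also need a symmetry property. In $f_j$, replace each quadratic form $\langle W,\mathsf BW\rangle$ by $\operatorname{tr}(\mathsf{BA})$, where $\mathsf A$ is a self-adjoint operator. This defines a smooth function $\Phi_j(\mathsf A)$ with $f_j=\Phi_j(W\otimes W)$. The calculation behind (11) gives $2\nabla\Phi_j=\int\mathsf D_j\Phi_{j+1}\,\varpi(dE_{j+1})$. Iterating, we obtain
$$\mathbb E[\mathsf D_1\otimes\cdots\otimes\mathsf D_k\mid W,\xi_1]=\frac{2^k\nabla^k\Phi_1}{\Phi_1}(W\otimes W).\tag{12}$$
Mixed derivatives commute, so this tensor is invariant under permutations of its $k$ factors.

**Step 2: integrating out the unobserved entries.** Let $\mathsf PW=PWQ$ and $\mathsf N=\mathrm{Id}-\mathsf P^*\mathsf P$. Put $J=\lfloor1/(32r)\rfloor\ge2$, so that $(2J+3)r\le1/8$. For $j\le J$, the density $f_j$ is at most a constant times $\exp(\|W\|_F^2/8)$, and its logarithmic gradient grows at most linearly. This justifies the differentiations and integrations by parts below.

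Let $g$ be the density of $(V,\xi_1)$ relative to $\gamma\otimes\varpi^2$. By (11),
$$\nabla_V\log g=\mathbb E[\mathsf P\mathsf D_1W\mid V,\xi_1].$$
Gaussian integration by parts in the range of $\mathsf N$ gives
$$\mathbb E[W\mid V,\xi_j]=\mathsf P^*V+\mathbb E[\mathsf N\mathsf D_jW\mid V,\xi_j].$$
Applying this successively for $j=2,\dots,J$ yields
$$\nabla_V\log g=\mathbb E\Big[\sum_{k=1}^J\mathsf T_kV+R\ \Big|\ V,\xi_1\Big],\tag{13}$$
where
$$\mathsf T_k=\mathsf P\mathsf D_1\mathsf N\mathsf D_2\cdots\mathsf N\mathsf D_k\mathsf P^*,\qquad R=\mathsf P\mathsf D_1\mathsf N\cdots\mathsf D_J\mathsf NW.$$
Taking the adjoint of $\mathsf T_k$ reverses the order of the $\mathsf D_j$. By (12), $\mathbb E[\mathsf T_k\mid V,\xi_1]$ is therefore self-adjoint. If $m=n$ and $q=p$, then $\mathsf N=0$ and $R=0$.

Expand each $\mathsf D_j$ into its $2j+3$ terms and each $\mathsf N$ into its two terms. This writes $\mathsf T_kV$ as a sum of $N_k=2^{k-1}\prod_{j=1}^k(2j+3)$ terms $L_wVB_w$, indexed by words $w$ of length $k$. Each $L_w$ is a deterministic $q\times q$ matrix with $\|L_w\|\le1$.

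- For $k=1$, we have $B_w=Q'H_iQ$ for some $i$. Set $c_w=1$.
- For $k\ge2$, we have $B_w=Q'H_i\Theta H_lQ$ for some $i,l$ and some $\Theta$ with $\|\Theta\|\le c_w:=(2r)^{k-2}$.

Since $2rN_{k+1}/N_k\le1/2$ for $k<J$, summing over all words of length at most $J$ gives
$$\sum_wc_w\le N_1+2N_2=145.$$
Similarly, $R$ is a sum of $2N_J$ terms $LWB$, where $L$ is a deterministic $q\times p$ matrix with $\|L\|\le1$, and $\|B\|_F\le(2r)^J$. We have $\|LW\|\le2\|LZ\|$ and $\|Y\|\le2\|PZ\|$. With $\rho=\mathbb E[\|R\|_F\mid Y]$, (F2) gives
$$\big\|\,\|Y\|\,\big\|_{L^8}\le C\sqrt d,\qquad\|\rho\|_{L^4}\le C\sqrt d\,r^22^{-J}.\tag{14}$$

**Step 3: integration by parts over rotations.** For an $m\times m$ matrix $B$ write $\tilde B=O'BO$, and write $\mathbb E_Y$ for expectation given $Y$. The density of $(Y,O,\xi_1)$ relative to $\gamma\otimes\mathrm{Haar}\otimes\varpi^2$ is $g(YO',\xi_1)$. Put $\eta=(\nabla_V\log g)O$. By (13),
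$$\eta=\mathbb E\Big[\sum_wL_wY\tilde B_w+RO\ \Big|\ Y,O,\xi_1\Big].\tag{15}$$
The density $h$ of $Y$ satisfies $\nabla\log h=\mathbb E_Y\eta$. Hence
$$\|\nabla\log h\|_F\le\|Y\|\sum_w\|\mathbb E_Y\tilde B_w\|_F+\rho.\tag{16}$$

Let $F$ be a bounded symmetric $m\times m$ matrix depending only on $\xi_1$. For skew-symmetric $A$, the integral $\int\tilde F\,g(YO',\xi_1)\,dO$ is unchanged by the substitution $O\mapsto Oe^{tA}$. Differentiating at $t=0$ gives
$$\mathbb E_Y[\tilde FA-A\tilde F]=\mathbb E_Y[\langle Y'\eta,A\rangle\tilde F].$$
Multiply on the right by $A$, and sum over $A=e_ie_j'-e_je_i'$ with $i<j$. We have
$$\sum A^2=-(m-1)I,\qquad\sum A\tilde FA=\tilde F-(\operatorname{tr}F)I,\qquad\sum\langle B,A\rangle A=B-B'.$$
It follows that
$$m\,\mathbb E_Y\tilde F=(\mathbb E_Y\operatorname{tr}F)I-\mathbb E_Y[\tilde F(Y'\eta-\eta'Y)].$$

Put $\Delta_w=Y'L_wY-(\operatorname{tr}L_w)I$ and substitute (15). The conditional expectation of $\sum_w(\operatorname{tr}L_w)B_w$ given $(V,\xi_1)$ is the partial trace of the self-adjoint operator $\sum_k\mathbb E[\mathsf T_k\mid V,\xi_1]$. It is therefore symmetric, and its contribution cancels in $Y'\eta-\eta'Y$. We conclude that
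$$m\,\mathbb E_Y\tilde F=(\mathbb E_Y\operatorname{tr}F)I-\sum_w\mathbb E_Y[\tilde F(\Delta_w\tilde B_w-\tilde B_w'\Delta_w')]-\mathbb E_Y[\tilde F(Y'RO-O'R'Y)].\tag{17}$$

**Step 4: a self-bounding inequality.** For random matrices with $\|\Theta\|\le\theta$, we have
$$\|\mathbb E[A\Theta B]\|_F\le\theta\,\|\mathbb EAA'\|_F^{1/2}\,\|\mathbb EB'B\|_F^{1/2}.\tag{18}$$
Indeed, let $u_i,v_i$ be the singular vectors of $\mathbb E[A\Theta B]$. Its $i$th squared singular value is at most $\theta^2(u_i'\mathbb E[AA']u_i)(v_i'\mathbb E[B'B]v_i)$. Summing over $i$ and applying Cauchy–Schwarz proves (18).

Define the positive semidefinite matrices
$$F_i=(Q'H_iQ)^2+4b\,Q'H_i^2Q,\qquad S=\mathbb E_Y[\tilde F_0+\tilde F_1].$$
By (10), $\operatorname{tr}(F_0+F_1)\le64a^2$. Also by (10), each of $B_wB_w'$ and $B_w'B_w$ is bounded in the order $\preceq$ by $c_w^2F_i$, for an index $i$ determined by $w$. The replicas $E_1,E_2,\dots$ are exchangeable given $(Z,E_0,O)$. Thus
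$$\mathbb E_Y[\tilde B_w\tilde B_w']\preceq c_w^2S,\qquad\mathbb E_Y[\tilde B_w'\tilde B_w]\preceq c_w^2S.$$

Put $\delta=\sum_wc_w\|\Delta_w\|$, which is a function of $Y$. If $F^2\preceq\kappa^2(F_0+F_1)$, then $\|F\|\le8\kappa a$, and (17) and (18) give
$$\|\mathbb E_Y\tilde F\|_F\le\frac{\sup|\operatorname{tr}F|}{\sqrt m}+\frac{2\kappa\delta}m\|S\|_F+\frac{16\kappa a}m\|Y\|\rho.\tag{19}$$

First apply (19) to $F=F_0+F_1$ with $\kappa=8a$. The left side is then $\|S\|_F$. On the event $\mathcal E=\{32a\delta\le m\}$, the middle term on the right is at most $\|S\|_F/2$ and can be absorbed. So
$$\|S\|_F\le Ca^2\big(m^{-1/2}+\|Y\|\rho/m\big)\ \text{ on }\mathcal E,\qquad\|S\|_F\le64a^2\ \text{ always}.\tag{20}$$

Next apply (19) to $F=Q'H_iQ$ and to $F=Q'H_i^2Q$, for $i=0,1$. In both cases $\kappa=1$ is admissible and $|\operatorname{tr}F|\le4b$. Exchangeability extends the resulting bounds to all $i$. The first choice of $F$ controls words of length one. The second, together with (18), controls longer words. For every $w$ we obtain
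$$\|\mathbb E_Y\tilde B_w\|_F\le c_w\Big(\frac{4b}{\sqrt m}+\frac{2\delta}m\|S\|_F+\frac{16a}m\|Y\|\rho\Big).$$
Combining this with (16) and (20) gives
$$\|\nabla\log h\|_F\le C\|Y\|\Big(\frac b{\sqrt m}+\frac{a^2\delta}{m^{3/2}}+\frac{a^2\delta}m1_{\mathcal E^c}\Big)+C\Big(1+\frac{a\|Y\|^2}m\Big)\rho.\tag{21}$$

**Step 5: moments of $\delta$.** Put $\Xi_w=Z'P'L_wPZ-(\operatorname{tr}L_w)I_n$ and $Q_0=(I+E_0)^{1/2}Q$. Then
$$O\Delta_wO'=(\operatorname{tr}L_w)Q'E_0Q+Q_0'\Xi_wQ_0.$$
By (6), $\|Q_0-Q\|\le\|E_0Q\|_F\le\sqrt{m/n}$. Hence
$$\|\Delta_w\|\le qa+\|Q'\Xi_wQ\|+3\sqrt{m/n}\,\|\Xi_w\|.$$

Let $G$ be a $q\times N$ standard Gaussian matrix and $\|L\|\le1$. By (F1) and a union bound over $1/4$-nets,
$$\|G'LG-(\operatorname{tr}L)I\|\le C\big(\sqrt{q(N+x)}+N+x\big)$$
with probability at least $1-2e^{-x}$. Use this with $N=m$ and with $N=n$, and note that $qa\le\sqrt{md}$. Minkowski's inequality gives $\|\delta\|_{L^{8m}}\le C\sqrt{md}$. Since $da^2/m$ is small,
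$$\mathbb P(\mathcal E^c)\le\big(Ca\sqrt{d/m}\big)^{8m}\le e^{-8m}.$$

Take $L^2$ norms in (21), using (14) and Hölder's inequality. The result is at most
$$C\Big\{b\sqrt{\frac dm}+\frac{da^2}m\big(1+\sqrt m\,e^{-2m}\big)+\Big(1+\frac{ad}m\Big)\sqrt d\,r^22^{-J}\Big\}.$$
Here $ad/m\le\sqrt d$, and the last term is absent when $R=0$. Fact (F3) completes the proof. ∎

### B.2. Proof of Lemma A.2

We follow the prior mass argument for tempered posteriors (Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Let $\lambda_j\in[0,1/2]$ be the eigenvalues of $\Lambda=\beta\Sigma$. Then $\tau=\operatorname{tr}\Lambda$ lies in $[p/(2c_0^2),p/2]$. Put $\ell(E)=\frac12\operatorname{tr}(\Lambda ZEZ')$.

For $x>-1$, the function $\lambda\mapsto\log(1+\lambda x)-\lambda\log(1+x)$ is concave and vanishes at zero. Comparison with its value at $1/2$ gives, for $0\le\lambda\le1/2$,
$$\log(1+\lambda x)-\lambda\log(1+x)\ge\lambda\log\Big(1+\frac{x^2}{4(1+x)}\Big)\ge\frac{\lambda(x^2\wedge1)}9.$$
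The eigenvalues $x_i$ of $E=E(\Gamma)$ satisfy $\sum_i\log(1+x_i)=0$. If $\|E\|_F>r$, it follows that
$$\mathbb Ee^{-\ell(E)}=\prod_{i,j}(1+\lambda_jx_i)^{-1/2}\le e^{-\tau r^2/18}\le e^{-4K}.\tag{22}$$

Let $\bar E$ be the $\pi$-average of $E(\Gamma)$ over the set in (C2). By convexity and (5), both $\|\bar E\|_F^2$ and $\operatorname{tr}\bar E$ are at most $K/p$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we get $\mathbb Ee^{\ell(\bar E)}\le e^K$. So $\ell(\bar E)\le2K$ with probability at least $1-e^{-K}$. On that event, Jensen's inequality gives
$$\int e^{-\ell(E(\Gamma))}\pi(d\Gamma)\ge e^{-K}e^{-\ell(\bar E)}\ge e^{-3K}.$$
Together with (22), this yields $\mathbb P(\|\hat E\|_F>r)\le e^{-K}+e^{3K}e^{-4K}$. ∎

### B.3. Proof of Lemma A.3

Up to scale, the second mixture is the law of a product of two Gaussian matrices. Li and Woodruff (2021) separated such products from Gaussian matrices by a fourth-degree statistic. We use a centered U-statistic of the kind familiar from sphericity testing (Chen, Zhang and Zhong, 2010).

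Write $M^\circ=M-(\operatorname{tr}M)I/q$. For columns $y_1,\dots,y_m$, let
$$U=\sum_{i\ne j}\langle(y_iy_i')^\circ,(y_jy_j')^\circ\rangle=\sum_{i\ne j}\big\{(y_i'y_j)^2-\|y_i\|^2\|y_j\|^2/q\big\}.$$
Under $N(0,M)^{\otimes m}$, we have $\mathbb EU=m(m-1)\|M^\circ\|_F^2$. Each summand has second moment at most $Cq^2\|M\|^4$. Its conditional mean $y_i'M^\circ y_i$ has variance at most $2\|M\|^2\|M^\circ\|_F^2$. Hoeffding's variance formula therefore gives
$$\mathbb EU^2\le C\big(m^2q^2\|M\|^4+m^4\|M^\circ\|_F^4\big).$$

The off-diagonal entries of $\Omega$ give $\mathbb E\|\Omega^\circ\|_F^2\ge q(q-1)/\nu$. Every entry of $\Omega-I$ has $L^4$ norm at most $C/\sqrt\nu$, so $\mathbb E\|\Omega^\circ\|_F^4\le Cq^4/\nu^2$. By (F2), $\mathbb E\|\Omega\|^4\le C$.

Put $x=mq/\nu$, and let $\mathbb E_0,\mathbb E_1$ refer to the two mixtures. We have shown that
$$\mathbb E_0U=0,\qquad\mathbb E_1U\ge cmqx,\qquad\mathbb E_0U^2+\mathbb E_1U^2\le Cm^2q^2(1+x^2).$$
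Cauchy–Schwarz gives $(\mathbb E_1U-\mathbb E_0U)^2\le2\,\mathrm{TV}\cdot(\mathbb E_0U^2+\mathbb E_1U^2)$, which proves the lemma. ∎

## C. Proof of the results in Section 3

### C.1. Proof of Theorem 3.1

Represent $X$ as $\Sigma^{1/2}Z(I+T_0)^{-1}$. Then $X(I+T)=\Sigma^{1/2}Z(I+U)$, where $U=(I+T_0)^{-1}(T-T_0)$ ranges over a $k$-dimensional space of strictly upper triangular matrices. The error matrix $E$ has the same eigenvalues as $(I+U)(I+U)'-I$. Hence $\|E\|_F\le3\|U\|_F$ when $\|U\|_F\le1$.

Let $U_1,\dots,U_k$ be an orthonormal basis of this space. Given $Z$, the coordinate vector of the draw $\hat U$ is $N(-M^{-1}v,M^{-1})$, where
$$M_{ij}=\operatorname{tr}(\Lambda ZU_iU_j'Z'),\qquad v_i=\operatorname{tr}(\Lambda ZU_iZ').$$
For a unit vector $u$, the variables $u'Mu$ and $u'v$ are quadratic forms in $Z$, with means $\tau=\operatorname{tr}\Lambda$ and $0$. Their matrices have operator norm at most one and Frobenius norm at most $\sqrt p$.

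Put $K=k+\log n$. By (F1) and a net argument, $\|M-\tau I\|+\|v\|\le C\sqrt{pK}$ with probability at least $1-1/n$. Since $K\le cp$, this implies $M\succeq\tau I/2$. In particular, $\det M$ is a nonzero polynomial in $Z$, so the draw is almost surely well defined.

A chi-square tail bound now gives $\|\hat U\|_F^2\le CK/p$ with probability at least $1-2/n$. Apply (7) with $r^2=CK/p$. ∎

### C.2. Proof of Corollary 3.2

Restrict each class to its members with eigenvalues in $[1/c_0,c_0]$. Suppose that it has a Frobenius net of radius $\sqrt{K/p}$ consisting of at most $e^K$ of its members, where $K=o(p)$. Let $\pi$ be uniform on their inverses, rescaled to determinant one. By (3), condition (C2) holds with $CK$.

In (a), a grid gives such a net with $K=Ck\log(np)$. In (b), choosing the positions and then a grid for the values gives the same order.

In (c), the Hölder ball has a sup-norm $\epsilon$-net with log-cardinality at most $C\epsilon^{-1/\alpha}$. Spectral densities within $\epsilon$ of each other give Toeplitz matrices within $C\sqrt n\,\epsilon$ in Frobenius norm. Taking $\epsilon=(np)^{-\alpha/(2\alpha+1)}$ gives $K=C(np)^{1/(2\alpha+1)}$.

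In all three cases $K\to\infty$ and $K=o(n)$, so Theorem 2.1 applies. ∎

### C.3. Proof of Theorem 3.3

**Part (i).** There are at most $(n+1)^{ns}$ supports for $\Psi^{-1}$. Partition the values of the nonzero entries into intervals of length $1/(c_0\sqrt p)$, and select one member of the class from each nonempty cell. The uniform measure on the selected precision matrices satisfies (C2) with $K=Cns\log n$. Theorem 2.2 gives the claim.

**Part (ii).** The hypothesis forces $s\ge c\log^2n$. We construct two priors that produce nearly the same data. The construction uses moment matching, as in Cai and Low (2011); see Carpentier and Verzelen (2019) for related confounding of sparse means with an unknown variance.

*Two sparse distributions.* Let $D=\lceil\log n\rceil$. For a polynomial $f$ of degree at most $D$, Bernstein's inequality applied twice to $f(\sin t)$ gives $|f''(0)|\le D^2\sup_{[-1,1]}|f|$. By the Hahn–Banach and Riesz theorems, there are probability measures $\chi_0,\chi_1$ on $[-1,1]$ such that
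$$\int f\,d(\chi_0-\chi_1)=f''(0)/D^2$$
for all such $f$. Define
$$\varepsilon=\frac s{2n},\quad\mu_i=(1-\varepsilon)\delta_0+\varepsilon\chi_i,\quad v_0=\frac{2\varepsilon}{D^2},\quad\nu=\lceil p/v_0\rceil,\quad v=\frac p\nu.$$
Then $0\le v_0-v\le v_0^2$.

Let $\varphi_t$ be the $N(0,t)$ density, and put $h_0=\mu_0*\varphi_1$ and $h_1=\mu_1*\varphi_{1+v}$. Then
$$h_0-h_1=\varepsilon(\chi_0-\chi_1)*\varphi_1-(\varphi_{1+v}-\varphi_1)-\varepsilon(\chi_1-\delta_0)*(\varphi_{1+v}-\varphi_1).$$
We measure errors in the norm $(\int f^2/\varphi_1)^{1/2}$. By the Hermite expansion and the matched moments, the first term is $v_0\varphi_1''/2+O(\varepsilon/\sqrt{D!})$. By Taylor expansion in $v$, we have $\varphi_{1+v}-\varphi_1=v\varphi_1''/2+O(v^2)$, and the last term is $O(\varepsilon v)$. Since $h_0\ge\varphi_1/2$ and $\varepsilon\le n^{-1/2}$,
$$\int\frac{(h_0-h_1)^2}{h_0}\le C\Big(\frac{\varepsilon^4}{D^4}+\frac{\varepsilon^2}{D!}\Big)=o(n^{-2}).\tag{23}$$

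*Two priors.* Let $\Theta_i$ be symmetric with zero diagonal and i.i.d. $\mu_i$ entries above the diagonal. Put $\Psi_i=(I-\Theta_i/\sqrt p)^{-1}$ and $\sigma_i=(\det\Psi_i)^{1/n}$. Take $\Sigma^*,\Psi^*$ from (8) with the present $\nu$, independently of the $\Theta_i$. The priors are the laws of
$$(\sigma_0I,\ \Psi_0/\sigma_0)\qquad\text{and}\qquad(\sigma_1\Sigma^*,\ \Psi_1/\sigma_1).$$
Since $\|\Theta_i\|\le n=o(\sqrt p)$, we have $\|\Psi_i-I\|\to0$ and $\sigma_i\to1$ uniformly. By Chernoff's bound, all rows of $\Theta_i$ have fewer than $s$ nonzero entries, except with probability at most $ne^{-s/6}=o(1)$. Together with (F2), this shows that both priors give admissible parameters with probability tending to one.

*Comparison of the data distributions.* By (8), under prior $i$ the rows of $X$ are conditionally i.i.d. $N(0,\Omega_i)$, where
$$\Omega_0=\Psi_0,\qquad\Omega_1=\Psi_1^{1/2}\Psi^*\Psi_1^{1/2}.$$
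It therefore suffices to compare the laws of $(X'X-pI)/\sqrt p$.

Let $G$ be an independent symmetric matrix with independent centered Gaussian entries, of variance one above the diagonal and two on it. Jiang and Li (2015) and Bubeck et al. (2016) proved that
$$\mathrm{TV}\big(W_n(p,I),\ pI+\sqrt p\,G\big)\to0\quad\text{if }n^3/p\to0.\tag{24}$$
So we may replace $(X'X-pI)/\sqrt p$ by $\sqrt p(\Omega_i-I)+\Omega_i^{1/2}G\Omega_i^{1/2}$.

Both $\|\Theta_i\|_F^2/p$ and $\|\Psi^*-I\|_F^2$ are $O_{\mathbb P}(ns/p)$. Each of the following replacements thus costs $o(1)$ in total variation.

1. Replace $\Omega_i^{1/2}G\Omega_i^{1/2}$ by $G$. Diagonalizing $\Omega_i$ shows that the conditional Kullback–Leibler divergence is $O(n\|\Omega_i-I\|_F^2)=o_{\mathbb P}(1)$.
2. Replace $\sqrt p(\Omega_0-I)$ by $\Theta_0$, and $\sqrt p(\Omega_1-I)$ by $\Theta_1+\sqrt p(\Psi^*-I)$. The omitted terms have Frobenius norm $O_{\mathbb P}(ns/\sqrt p)=o_{\mathbb P}(1)$ and are independent of $G$.
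3. Replace $\sqrt p(\Psi^*-I)$ by an independent copy of $\sqrt v\,G$. This is justified by (24) with $\nu\ge p$ in place of $p$.

We are left with $\Theta_0+G$ and $\Theta_1+\sqrt{1+v}\,G$. Their entries above the diagonal are independent, with densities $h_0$ and $h_1$. By (23), these entries contribute $o(1)$ to the Kullback–Leibler divergence. The diagonal contributes $O(nv^2)=o(1)$. The two data distributions are therefore within $o(1)$.

Finally, $mq/\nu\ge c\,mqs/(np\log^2n)\ge c$. By Lemma A.3, the two mixtures of target laws stay a positive distance apart. The triangle inequality, as in Section A.2, completes the proof. ∎
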